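# The Exact Regret Exponent of Pseudo-Label Optimism over Lipschitz Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Label Optimism (PLOT) decides on a loan by refitting its model with a positive label of weight $W$ attached to the applicant. Its original analysis keeps only the data within a small *focus radius* of the applicant. Its experiments keep all the data and use a constant weight. We determine the worst-case behavior of this second version when the logistic loss is minimized exactly, without regularization, over all 1-Lipschitz functions with values in $[-2,2]$. The model is well specified, applicants are i.i.d. and arrive one at a time, and the dimension $d\ge2$ is fixed.

Let $\omega=\frac{(2d-1)^2}{3d-2}-1$. Over polynomially long horizons, the constant weight needed to avoid rejecting applicants of logit $\tau$ is $\tau^{-\omega+o(1)}$. The best constant weight has worst-case regret $T^{1-1/(d+1+\omega)+o(1)}$. In the plane this exponent is $13/17$, while the minimax exponent is $3/4$. Data-dependent weights lower the exponent to exactly $1-1/(2d)$, which is still suboptimal for $d\ge3$.

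## 1 Introduction

A lender learns whether an applicant repays only by granting the loan. Pacchiano, Singh, Chou, Berg and Foerster [1] call this the *bank loan problem* (BLP). Its main danger is that a wrong rejection withholds the label that would expose it. Their algorithm, PLOT, gives each new applicant a temporary positive label, refits the model, and follows the refitted prediction.

Two versions of PLOT appear in [1]. The regret theorem assumes Lipschitz models and logits bounded away from zero by a gap $\tau$. It trains only on points within distance $R=O(\tau^2)$ of the applicant, so the algorithm is close to a local majority vote. The experiments take $R=\infty$ and a constant weight, and so fit one global model. This raises a question:

> *With the weight tuned as well as possible, how good can the global version be?*

We answer it for the full class of bounded Lipschitz models. The table gives the exact exponents of $T$ in the worst-case regret.

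| Version of PLOT | Exponent | $d=2$ | $d=3$ |
|---|---|---|---|
| $R=\infty$, best constant weight (Theorem 2) | $1-\frac1{d+1+\omega}$ | $13/17$ | $39/46$ |
| $R=\infty$, best data-dependent weights (Theorem 3) | $1-\frac1{2d}$ | $3/4$ | $5/6$ |
| Tuned radius, which is minimax (Proposition 1) | $1-\frac1{d+2}$ | $3/4$ | $4/5$ |

The first row is the main result. Its exponent comes from a chain of two errors. Overfitting on good applicants first makes the model accept a group of bad ones. Overfitting on that group then makes it reject a good applicant. By this time the bad group is rejected too, so the noise in its labels is never averaged away. Thus false accepts, which [1] regard as self-correcting, can cause lasting false rejections.

### 1.1 Related Work

**The Bank Loan Problem.** One-sided feedback goes back to apple tasting [2]. Gal et al. [3] combine pseudo-labels with domain adaptation. The minimax exponent $1-1/(d+2)$ is classical for nonparametric contextual bandits [4], and Proposition 1 is included only as a benchmark. We know of no earlier sharp rate for PLOT with $R=\infty$ on a nonparametric class.

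**Optimism Through the Loss.** PLOT is related to reward-biased maximum likelihood [5], which has guarantees for linear models and for networks in the kernel regime [6, 7]. Optimism is known to over-explore on specially constructed classes [8, Example 4.1]. Our class is one on which local optimism is optimal, and the failure comes from the global fit. Lemma 4 uses a potential argument of the kind found in [9].

**Estimation over Large Classes.** Birgé and Massart [10] showed that empirical risk minimization can be suboptimal over large classes. The exponent $1/(2d)$ in Theorem 3 is a sequential instance of their rate. Kur, Gao, Guntuboyina and Sen [11] proved suboptimality for convex regression. We borrow from this literature the idea of comparing how much noise can be fitted near the truth and far from it. Our noise bound uses Dudley's chaining [12]. The exponent $\omega$ arises from the interaction of this effect with selective labels.

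## 2 Setting

Fix $d\ge2$. Let $\mathcal F$ be the set of all 1-Lipschitz functions $\mathbb R^d\to[-2,2]$, and let $\mu(v)=e^v/(1+e^v)$.

**Assumption 1 (Instances).** The applicants $x_t$ are i.i.d. from a distribution on the unit ball. Given the applicants, the labels $y_t\in\{0,1\}$ are independent with means $\mu(f_\star(x_t))$, for some $f_\star\in\mathcal F$.

An instance has *gap* $\tau$ if $|f_\star|\ge\tau$ on its support.

**Regret.** The learner sees $y_t$ only if it accepts $x_t$. A decision that disagrees with the sign of $f_\star(x_t)$ costs $|2\mu(f_\star(x_t))-1|$, which lies between $|f_\star(x_t)|/5$ and $|f_\star(x_t)|/2$. The regret $\mathcal R(T)$ is the total cost over $T$ rounds.

**The PLOT Algorithm.** Let $\ell(v,y)=\log(1+e^v)-yv$. The *data* $\mathcal D_t$ are the rounds before $t$ in which the applicant was accepted. Given $W_t>0$, PLOT computes

$$f_t\in\arg\min_{f\in\mathcal F}\ \sum_{s\in\mathcal D_t,\ \|x_s-x_t\|\le R}\ell(f(x_s),y_s)+W_t\,\ell(f(x_t),1)$$

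and accepts if $f_t(x_t)\ge0$. This is Algorithm 1 of [1] with batch size one, filtering probability one and no regularizer, as in its analysis. **We take $R=\infty$ unless we say otherwise.**

Let $\hat f_t$ be any maximum likelihood estimator (MLE) in $\mathcal F$ for $\mathcal D_t$, chosen before $x_t$ is seen. Then $f_t(x_t)\ge\hat f_t(x_t)$, since otherwise $\hat f_t$ would have a smaller objective. Hence PLOT accepts whenever the MLE does, and the MLE filtering step of [1] changes no decision.

Constants may depend on $d$, and $\widetilde O$ hides powers of $\log T$. We write $B(x,r)$ for a closed ball.

## 3 The Cost of an Infinite Focus Radius

**Overview.** We first find the weight that prevents false rejections, and then the regret that this weight causes. Put

$$\omega=\frac{(2d-1)^2}{3d-2}-1=d-1+\frac{(d-1)^2}{3d-2}.$$

**Theorem 1 (Weight threshold).** *Consider PLOT with a constant weight $W>0$ under Assumption 1.*

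*(a) There is a constant $C$ with the following property. If $T\ge3$, $\tau\in[1/T,1]$ and $W\ge\tau^{-\omega}(C\log T)^C$, then on every instance, with probability at least $1-1/T$, all applicants with $f_\star\ge\tau$ in the first $T$ rounds are accepted.*

*(b) Fix $\varepsilon>0$ and $K>\omega+1+\varepsilon$. For all small enough $\tau$ and every $W\le\tau^{-\omega+\varepsilon}$, there is a finitely supported instance with gap $\tau$ such that:*

- *the origin has logit $\tau$ and probability at least $\tau^\varepsilon$;*
- *with probability at least $0.9$, the origin is rejected whenever it arrives in a round $\tau^{-\omega-1-\varepsilon}\le t\le\tau^{-K}$.*

**Theorem 2 (Best constant weight).** *For PLOT with a constant weight, which may depend on $T$,*

$$\inf_{W>0}\ \sup_{\text{instances}}\ \mathbb E\,\mathcal R(T)=T^{\,1-\frac1{d+1+\omega}+o(1)}.$$

The next lower bound covers every choice of weights and filtering probabilities. It also covers the greedy rule and any nonnegative bonus added to the MLE.

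**Theorem 3 (Arbitrary weights).** *Every learner that accepts whenever $\hat f_t(x_t)\ge0$ has worst-case expected regret at least $T^{1-1/(2d)-o(1)}$. PLOT with suitable data-dependent weights has expected regret $\widetilde O(T^{1-1/(2d)})$ on every instance.*

A small focus radius avoids both losses.

**Proposition 1 (Benchmark).** *Let $R\in[1/T,1/3]$ and $W=C\log T/R$, for a suitable constant $C$. With probability at least $1-1/T$, PLOT rejects no applicant with $f_\star\ge3R$, and loses $O(R^{-d-1}\log T)$ on applicants with $f_\star\le-3R$. Thus $R=T^{-1/(d+2)}$ gives expected regret $\widetilde O(T^{1-1/(d+2)})$. Every learner has worst-case expected regret $\Omega(T^{1-1/(d+2)})$.*

The hard instances for Theorem 2 satisfy the gap assumption of [1], with $\tau=T^{-1/(d+1+\omega)}$. On them the global version loses $\tau^{-d-\omega+o(1)}$, whereas the radius $R=\tau/3$ loses $\widetilde O(\tau^{-d-1})$. The proofs are in Appendices A–C.

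## 4 The Failure in Action

This section explains the exponent informally.

Suppose $f_\star$ has slope one in the radial direction on a thin ring. A Lipschitz function close to $f_\star$ then has little slope left for fitting noise. A function that is flat across the ring can put a small bump at every sample. For a ring of radius $r$ and thickness about $h$, the flat function wins until there are about $r^{d-1}h^{1-2d}$ samples. Flattening moves the inner edge of the ring, and the Lipschitz constraint moves the center with it. Resisting this takes a pseudo-label of weight about $r^{d-1}h^{2-2d}$.

Our instance has two rings around a good applicant at the origin.

1. An outer ring of good applicants has radius $1/2$ and thickness about $S$, and its logit increases outward. Flattening it lifts the region near the origin for about $S^{1-2d}$ rounds.
2. An inner ring of bad applicants has radius about $S$ and thickness about $\tau$, and its logit decreases outward. It is accepted during the lift, so it receives about $S^{1-2d}$ labels.
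3. After the lift, flattening the inner ring pulls the origin below zero. The inner ring receives too few further labels to undo this.

The pull is strongest when $S^{1-2d}=S^{d-1}\tau^{1-2d}$, that is, when $S=\tau^{(2d-1)/(3d-2)}$. It then equals $S^{d-1}\tau^{2-2d}=\tau^{-\omega}$. Theorem 1(a) shows that no other instance pulls harder, up to logarithms.

## 5 Conclusion

Over the full Lipschitz class, removing the focus radius costs PLOT a polynomial factor in regret. This holds for $d\ge2$ with constant weights and for $d\ge3$ with any weights, and we have found both exponents. Intermediate radii and larger batches remain open.

## 6 Statement of Broader Impact

A creditworthy group can be shut out because of noise in the records of other applicants, even when the model is well specified and the learner is optimistic. Our results are worst-case statements about exact, unregularized fitting. They do not describe the small gradient-trained networks used in the experiments of [1].

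## A Why Cones?

We test a fitted function by cutting it with a cone. The resulting perturbation is monotone along rays, which limits how much noise it can fit.

Write $\xi_s=y_s-\mu(f_\star(x_s))$. The symbol $\sum_A$ denotes a sum over the current data with $x_s\in A$, with functions evaluated at $x_s$. Data points are counted with multiplicity.

On $[-2,2]$ we have $1/10\le\mu'\le1/4$. Therefore the excess loss $E_A(f)=\sum_A[\ell(f,y)-\ell(f_\star,y)]$ satisfies

$$\tfrac1{20}\sum_A(f-f_\star)^2\le E_A(f)+\sum_A\xi\,(f-f_\star)\le\tfrac18\sum_A(f-f_\star)^2.\tag{1}$$

Any 1-Lipschitz function from a finite set to $[-2,2]$ extends to a member of $\mathcal F$. So competitors need only be defined on the data and at $x_t$.

**The good event.** A *test set* is an intersection of at most $4d$ halfspaces, balls or complements of balls, open or closed, with one set $\{f_\star\in I\}$, where $I$ is an interval. Test sets have VC dimension bounded in terms of $d$. Conditionally on $x_1,\dots,x_T$, they therefore select $T^{O(1)}$ sets of rounds.

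Apply Azuma's inequality to the first $N$ accepted rounds of each such set, for every $N\le T$. This gives $\Lambda=O(\log T)$ and an event $\mathcal E$ of probability at least $1-1/T$. On $\mathcal E$, in all rounds $t\le T$, every test set $A$ containing $N$ data points satisfies

$$\Big|\sum_A\xi\Big|\le\sqrt{\Lambda N}.\tag{2}$$

This holds for any learner. All pathwise statements below are made on $\mathcal E$.

One consequence will be used several times. Let $\varsigma=\pm1$, $f\in\mathcal F$ and $X\ge0$, and suppose $\varsigma\sum_A(\mu(f)-y)\ge-X$. Then (2) and the bounds on $\mu'$ give

$$\sum_A|f-f_\star|=O\Big(\sum_A\big(\varsigma(f-f_\star)\big)_++X+\sqrt{\Lambda N}\Big).\tag{3}$$

**Lemma 1 (Radial noise bound).** *Let $h\le r$. Let $g$ be a 2-Lipschitz function with values in $[0,h]$, defined on a ball or annulus centered at $x$ and contained in $B(x,r)$. Suppose $g$ is nonincreasing on all rays from $x$, or nondecreasing on all of them. Let $A$ be the intersection of its domain with a set $\{f_\star\in I\}$, and let $N$ count the data in $A\cap\{g>0\}$. Then*

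$$\Big|\sum_A\xi g\Big|=\widetilde O\big((hr^{d-1})^{1/d}N^{1-1/d}\big).$$

*Proof.* Put $M=(r/h)^{d-1}$. The claimed bound is $\widetilde O(hM^{1/d}N^{1-1/d})$, which is trivial for $N\le M$. Assume $N>M$.

Dyadic subdivision of the faces of a cube gives nested partitions of the directions. At level $j\ge0$ there are $O(M2^{j(d-1)})$ polyhedral cells of diameter at most $2^{-j}h/r$. The point $x$ forms its own cell. On each cell and at each radius, take the infimum of $g$ over the cell's directions, and round it down to a multiple of $2^{-j}h$. Call the result $g_j$, and put $g_{-1}=0$. Then

$$0\le g_{j-1}\le g_j\le g\le g_j+3\cdot2^{-j}h.$$

On each cell, $g_j$ is monotone in the radius and takes at most $2^j+1$ values. Hence $g_j-g_{j-1}$ is constant, and of size $O(2^{-j}h)$, on each of $O(M2^{jd})$ test sets that partition $A$. Those on which it is nonzero lie in $\{g>0\}$. By (2) and Cauchy–Schwarz, level $j$ contributes $O(2^{-j}h\sqrt{\Lambda M2^{jd}N})$.

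Stop at the largest $J$ with $M2^{Jd}\le N$. Since $d\ge2$, each level contributes $O(\sqrt\Lambda\,2^{-J}hN)$. The remainder $g-g_J$ contributes at most $3\cdot2^{-J}hN$. Finally, $2^{-J}\le2(M/N)^{1/d}$. ∎

For $f\in\mathcal F$, the function $f(z)-\|z\|+3$ satisfies Lemma 1 on the unit ball with $h=r=5$. Apply this to $\hat f_t$ and to $f_\star$. The MLE has nonpositive excess loss, so (1) gives

$$\sum_{s\in\mathcal D_t}(\hat f_t-f_\star)^2(x_s)=\widetilde O(T^{1-1/d}).\tag{4}$$

Given $x$ in the unit ball and $h\in[T^{-2},1]$, cover the unit ball by *shells*. The first shell is $B(x,2h)$ and has radius $2h$. The others are $\{r/2<\|z-x\|\le r\}$, with radii $r=4h,8h,\dots$ not exceeding $4$. Each shell may be split in two by a threshold on $f_\star$. We call the resulting $O(\log T)$ sets *classes*.

**Lemma 2 (Cone test).** *Let $\varsigma=\pm1$ satisfy $\varsigma f_t(x)\ge0$, and fix the classes. There is $g:\mathbb R^d\to[0,1]$ such that, with $F_A=\varsigma\sum_A(y-\mu(f_t))g$:*

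1. *$g\ge1/8$ on $B(x,h/16)$.*
2. *If $g(z)>0$, then $\varsigma(f_t(z)-f_t(x))>\|z-x\|-h/2$.*
3. *The sum of the $F_A$ over all classes is at least $-\varsigma W_t(1-\mu(f_t(x_t)))\,g(x_t)$.*
4. *Let a class $A$ of radius $r$ have $N$ data points with $g>0$, and let $\varsigma(f_t-f_\star)\ge\sigma>0$ at all of them. With $M=(r/h)^{d-1}$,*

$$F_A+\Omega\Big(\frac{\sigma N}{\log^2T}\Big)\le\widetilde O\Big(\min\big\{M^{1/d}N^{1-1/d},\ M\sigma^{1-d}\big\}\Big).$$

*Proof.* Let $u(z)=\varsigma(f_t(z)-f_t(x))-\|z-x\|+h/2$. This function is 2-Lipschitz and nonincreasing on rays from $x$, and $u(x)=h/2$. We take $g=(u-a)_+/h$ for some $a\in[0,h/4]$. Items 1 and 2 follow.

The function $f_t-\varsigma hg$ is the minimum or the maximum of $f_t$ and a cone of slope one. It stays in $[-2,2]$ because $\varsigma f_t(x)\ge0$, so it belongs to $\mathcal F$. Since $\mathcal F$ is convex, the objective has nonnegative derivative in the direction $-\varsigma g$. This is item 3.

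To choose $a$, let $N_A(a)$ count the data in $A\cap\{u>a\}$. Along a grid of step $\zeta$, the inequality $N_A(a+\zeta)<N_A(a)/2$ holds at most $1+\log_2T$ times per class. So with $\zeta=h/(C\log^2T)$, some grid value $a\le h/4$ has $N_A(a+\zeta)\ge N_A(a)/2$ for every class. Then $\sum_Ag\ge\zeta N/(2h)$. Lemma 1, applied to $hg$, gives

$$F_A\le\widetilde O(M^{1/d}N^{1-1/d})-\frac{\sigma\zeta N}{20h}.$$

Move half of the last term to the left. The remaining right side satisfies the first bound of item 4. Maximizing it over $N$ gives the second. ∎

## B Upper Bounds

**Lemma 3 (Few bad loans in one place).** *Let $h\in[T^{-2},1]$. If $f_t(x)\ge\max\{0,f_\star(x)+h\}$, then $B(x,h/16)$ contains $\widetilde O(W_t/h+h^{1-2d})$ data points. Consequently, with constant weight $W$, a ball of radius $r=8h$ never contains more than $\widetilde O(W/r+r^{1-2d})$ data points with $f_\star\le-r/8$.*

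*Proof.* Use Lemma 2 with $\varsigma=1$. By item 2, every shell admits $\sigma=h/2$, and $M\le(4/h)^{d-1}$. Items 3 and 4 bound the total number of data points with $g>0$ by $\widetilde O((W_t+h^{2-2d})/h)$. Item 1 then gives the first claim.

For the second, cover the ball by $O(1)$ sets of diameter $h/16$. In each, apply the first claim to the last accepted applicant with $f_\star\le-h$. ∎

**Proof of Theorem 1(a).** Suppose $f_t(x)<0$ and $f_\star(x)\ge\tau$ at $x=x_t$. Use Lemma 2 with $\varsigma=-1$ and $h=\tau$. Split each shell of radius $r\ge4\tau$ at the threshold $-r/8$. By items 1 and 3, the $F_A$ sum to at least $W/16$.

Wherever $g>0$ we have $f_t(z)<\tau/2-\|z-x\|$. Thus $\sigma=\tau/2$ is valid for every class, and the first shell contributes $\widetilde O(\tau^{1-d})$. A class with $f_\star>-r/8$ admits $\sigma=r/4$, so it also contributes $\widetilde O(\tau^{1-d})$.

A class with $f_\star\le-r/8$ has $N=\widetilde O(W/r+r^{1-2d})$ by Lemma 3. By item 4 it contributes

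$$\widetilde O\Big((W/\tau)^{1-1/d}+\min\big\{(r^{2-2d}/\tau)^{1-1/d},\ r^{d-1}\tau^{2-2d}\big\}\Big).$$

The first entry of the minimum decreases in $r$ and the second increases. Both equal $\tau^{-\omega}$ at $r=\tau^{(2d-1)/(3d-2)}$. Hence

$$W=\widetilde O\big(\tau^{1-d}+(W/\tau)^{1-1/d}+\tau^{-\omega}\big).$$

Since $\omega>d-1$, this forces $W=\widetilde O(\tau^{-\omega})$, a contradiction for large $C$. ∎

**Lemma 4 (Cost of false accepts).** *For any weights, any $W$ and any $h_0\in[1/T,1]$, the expected cost of false accepts made with $W_t\le W$ is*

$$\widetilde O\big(Th_0+(W+1)h_0^{-d}+T^{1-1/(2d)}\big).$$

*Proof.* Applicants with $f_\star>-h_0$ cost at most $Th_0$. For $h=h_0,2h_0,\dots$, partition the points of the unit ball with $-2h<f_\star\le-h$ into $O(h^{-d})$ cells of diameter $h/8$. Let $p_c$ be the probability of cell $c$, and let $n_t(c)$ be its number of data points. Suppose $x_t\in c$ is accepted with $W_t\le W$.

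*Case 1: $\hat f_t(x_t)\le-h/2$.* Put $v=f_t(x_t)-\hat f_t(x_t)\ge h/2$. Then $f_t-\hat f_t\ge v/2$ on $c$. By strong convexity and optimality of $\hat f_t$, the data loss of $f_t$ exceeds that of $\hat f_t$ by at least $n_t(c)v^2/80$. The pseudo-label gains at most $Wv$. So $n_t(c)\le160W/h$, and this case costs $O((W+1)h^{-d})$ in total.

*Case 2: $\hat f_t(x_t)>-h/2$.* Then $c$ belongs to the family $\mathcal U_t$ of cells on which $\hat f_t-f_\star\ge h/4$. This family is determined before $x_t$ arrives. By (4),

$$\mathbb E\sum_{c\in\mathcal U_t}n_t(c)\le\beta,\qquad\text{where }\beta=\widetilde O(T^{1-1/d}/h^2).$$

The first acceptances in the cells cost $O(h^{-d})$. For each other acceptance, use

$$1\le\frac{\theta\,n_t(c)}{p_c}+\frac{p_c}{\theta\,n_t(c)}.$$

The first terms have expected sum at most $\theta T\beta$. The second terms sum to at most $(1+\log T)/\theta$, because each acceptance increases $n_t(c)$. Taking $\theta=(T\beta)^{-1/2}$ bounds the expected cost by $\widetilde O(h\sqrt{T\beta})=\widetilde O(T^{1-1/(2d)})$.

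Summing over $h$ completes the proof. ∎

**Upper bound in Theorem 2.** Take $h_0=\tau=T^{-1/(d+1+\omega)}$ and $W=\tau^{-\omega}(C\log T)^C$. By Theorem 1(a), false rejections cost $O(T\tau)$ in expectation. By Lemma 4, false accepts cost $\widetilde O(T\tau)$, since $d+1+\omega\ge2d$. ∎

**Proof of Proposition 1.** Let $N$ count the data in $B(x_t,R)$. Sums in this proof are over these data.

If $x_t$ is rejected, then $f_t<R$ on the ball. Optimality under an upward shift gives $\sum(\mu(f_t)-y)\ge W/2$. If $f_\star(x_t)\ge3R$, the left side is at most $\sqrt{\Lambda N}-RN/10\le3\Lambda/R$. This is impossible for large $C$.

If $x_t$ is accepted and $f_\star(x_t)=-h\le-3R$, then $f_t-f_\star\ge h/3$ on the ball. A downward shift gives $hN/30\le W+\sqrt{\Lambda N}$, so $hN=O(W)$. Apply this to the last such acceptance in each of $O(R^{-d})$ cells of diameter $R$. Each cell costs $O(W)$.

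For the lower bound, let $h=cT^{-1/(d+2)}$. Take the uniform distribution on $\Theta(h^{-d})$ points that are $2h$-separated, and give them independent uniform logits $\pm h$. Even if all labels are revealed, flipping one sign changes the law of the observations by KL divergence $O(Th^{d+2})=O(c^{d+2})$. For small $c$, Pinsker's inequality shows that each decision is wrong with probability at least $1/4$. ∎

**Upper bound in Theorem 3.** Set $W_t=2T$ if the rule of Proposition 1, with $R=T^{-1/(d+2)}$, would accept $x_t$ on the current data. Otherwise set $W_t=1$.

The weight $2T$ forces acceptance. Indeed, if $f_t(x_t)<0$, then $\min\{f_t+\theta,2\}$ has a smaller objective for small $\theta>0$. The proof of Proposition 1 holds however the data were collected. It therefore bounds the false rejections, and the false accepts made with weight $2T$. Lemma 4 with $W=1$ and $h_0=T^{-1/(2d)}$ bounds the rest. ∎

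## C Lower Bounds

### C.1 Steep and Flat Fits

In this subsection $A$ is a ball or annulus with center $o$ and outer radius $r$. On $A$, the function $f_\star$ equals a constant plus or minus $\|z-o\|$. Let $N$ count the data in $A$.

**Lemma 5 (Steep fits gain little).** *If $f\in\mathcal F$ and $\sum_A|f-f_\star|\le hN$, then*

$$E_A(f)\ge-\widetilde O\Big(1+(\min\{h,r\}\,r^{d-1})^{1/d}N^{1-1/d}\Big).$$

*Proof.* Let $c$ be the value of $f-f_\star$ on the connected set $A$ that is closest to zero. Put $w=f-f_\star-c$. Then $|c|\le|f-f_\star|$ and $|w|\le\min\{|f-f_\star|,4r\}$ on $A$. By (1) and (2),

$$E_A(f)\ge Nc^2/20-|c|\sqrt{\Lambda N}-\Big|\sum_A\xi w\Big|\ge-5\Lambda-\Big|\sum_A\xi w\Big|.$$

Since $f_\star$ has radial slope $\pm1$, the function $w$ is monotone along rays. Let $v\le\min\{h,4r\}$ be the mean of $|w|$ over the data. We may assume $v>0$. Write

$$w_+=\min\{w_+,v\}+\sum_{j\ge0}\min\{(w_+-2^jv)_+,\ 2^jv\}.$$

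Layer $j$ is positive on at most $2^{-j}N$ data points. So only $O(\log T)$ layers matter, and all have height at most $4r$. Lemma 1 with radius $4r$ bounds each by $\widetilde O((vr^{d-1})^{1/d}N^{1-1/d})$, because $d\ge2$. The same argument applies to $w_-$. ∎

Now suppose the applicants in $A$ lie in a $b$-separated set of *sites*. Let $e(z)$ be the sign of $\xi$ at the first acceptance of site $z$, and zero before that acceptance. The terms $e(x_s)\xi_s$ from repeat acceptances are martingale differences. We add to $\mathcal E$ the bound $\sqrt{\Lambda N}$ on the absolute value of their sum, for each of the at most $T$ regions used below.

**Lemma 6 (Flat fits gain much).** *Let $b\le H\le1$, and let $c\in[-1,1]$ be within $3H$ of $f_\star$ throughout $A$. If $D$ distinct sites have been accepted, then the flat fit $\phi=c+be/2$ is 1-Lipschitz on the sites, and*

$$E_A(\phi)\le-bD/20+O(H^2N+\Lambda).$$

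*Proof.* Values of $\phi$ differ by at most $b$, which gives the Lipschitz property. Always $|\xi_s|\ge\mu(-2)>1/10$, so $\sum_Ae\xi\ge D/10-\sqrt{\Lambda N}$. Integrating (2) over level sets gives $|\sum_A\xi(c-f_\star)|=O(H\sqrt{\Lambda N})$. Now use (1) and $2H\sqrt{\Lambda N}\le H^2N+\Lambda$. ∎

**Definition 1 (Ring).** Given $h,\kappa,r$, put $H=\kappa^{2d}h$ and $b=\kappa^2H^2$. An *$(h,\kappa)$-ring of radius $r$* is a maximal $b$-separated subset of $\{r-H\le\|z-o\|\le r\}$.

When $b\le H\le r$, its number of sites $m$ satisfies

$$m\asymp\frac{r^{d-1}H}{b^d}=\kappa^{-4d^2}r^{d-1}h^{1-2d},\qquad bm\asymp(Hr^{d-1})^{1/d}m^{1-1/d}.$$

Suppose every site has been accepted, $N=O(\kappa m)$, and $\sum_A|f-f_\star|=O(hN)$. Then Lemmas 5 and 6 give

$$E_A(\phi)\le-\frac{bm}{20}+\widetilde O\Big(\frac{bm}\kappa+1\Big),\qquad E_A(f)\ge-\widetilde O\Big(\frac{bm}\kappa+1\Big).\tag{5}$$

The second bound also holds with $A=B(o,r)$, if its hypotheses hold on that ball.

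### C.2 Proof of Theorem 1(b)

**Small weights.** Suppose $W\le\tau^{-1/2}$. Put all the mass at the origin, with logit $\tau$. PLOT accepts exactly when $\sum(2y_s-1)\ge-W$. This random walk reaches $-k$, where $k=\lfloor W\rfloor+1$, with probability $e^{-\tau k}=1-o(1)$. Conditionally on doing so, it takes expected time $k/(2\mu(\tau)-1)=O(\tau^{-3/2})$. After that the origin is always rejected. Markov's inequality proves the claim in this case.

**The instance.** Now let $W>\tau^{-1/2}$ and $T=\lceil\tau^{-K}\rceil$. Put

$$q=\tau^{-\eta},\qquad Q=q^{4d^2+1},\qquad S^{3d-2}=(Q/q)^{4d^2}\tau^{2d-1},$$

where $\eta>0$ is small in terms of $d$ and $\varepsilon$. Every power of $\log T$ is $q^{o(1)}$. The support consists of the origin and two rings centered there.

- The *outer ring* is an $(S,q)$-ring of radius $1/2$, with parameters $H_1,b_1,m_1$.
- The *inner ring* is a $(\tau,Q)$-ring of radius $S/10$, with parameters $H_2,b_2,m_2$.

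We call the origin together with the inner ring the *core*. On the unit ball, set

$$f_\star(z)=\max\{\tau-\|z\|,\ \|z\|-S\}.$$

The choice of $S$ gives $m_1\asymp m_2\asymp q^{-4d^2}S^{1-2d}=\tau^{-\omega-1+O(\eta)}$. For small $\eta$, each of $b_2,\tau,H_2,S,H_1,1$ is polynomially smaller than the next, and $b_1$ is polynomially smaller than $S$. Also $W\le\tau m_2$. Since $\omega\ge5/4$, the quantity $\tau^2m_2$ is polynomially large.

The logit is $\tau$ at the origin, at most $-S/30$ on the inner ring, and at least $1/4$ on the outer ring. So the instance has gap $\tau$.

Let $t_0=qm_1$ and $t_1=QS^{1-2d}$. Give the origin mass $p=m_2/(2t_1)$. Give each ring half of the remaining mass, spread uniformly. For small $\eta$ we have $p\ge\tau^\varepsilon$ and $t_0<t_1\le\tau^{-\omega-1-\varepsilon}$.

By Chernoff bounds, the following hold together with $\mathcal E$ with probability $1-o(1)$.

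- By time $t_0/2$, every outer site has arrived, and there have been at least $t_0/8$ outer arrivals.
- Every inner site arrives during $(t_0/2,t_0]$.
- Before $t_1$, the ball of radius $S/64$ about each outer site receives $\Omega(t_1S^d/H_1)$ arrivals.
- Before $t_1$, the origin arrives at most $m_2$ times.

**Step 1: the outer ring is always accepted.** This is Theorem 1(a) with $1/4$ in place of $\tau$.

**Step 2: every inner site is accepted by time $t_0$.** Suppose an inner site $x_t$ is rejected in a round $t\in(t_0/2,t_0]$. Write $f=f_t$. Since $f(x_t)<0$, the Lipschitz property gives $f\le f_\star+2S$ on the support. An upward shift is then feasible, so $\sum(\mu(f)-y)\ge0$ over all the data.

By (3), $\sum|f-f_\star|=O(St_0)$. The outer ring has between $t_0/8$ and $qm_1$ data points, so (5) applies to it. On the core, Lemma 5 bounds the excess loss of $f$ below by $-\widetilde O(1+St_0^{1-1/d})$.

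Define a competitor as $f_\star$ on the core and as the flat fit at level $1/2-H_1-S$ on the outer ring. It is 1-Lipschitz, because the two parts are at distance at least $1/2-H_1-S/10$. Its value at $x_t$ is at least $-S$. So its objective minus that of $f$ is at most

$$-\frac{b_1m_1}{20}+\widetilde O\Big(\frac{b_1m_1}q+1+St_0^{1-1/d}\Big)+WS.$$

We have $b_1m_1=\Omega(S^{1/d}m_1^{1-1/d})$, $b_1m_1\ge S^2m_1$ and $W\le\tau m_2$. The display is therefore negative, which contradicts the optimality of $f$.

**Step 3: the inner ring never has more than $Qm_2$ data points.** By Lemma 3, it has $\widetilde O(W/S+S^{1-2d})=\widetilde O(q^{4d^2}m_2)$ of them.

**Step 4: the lift ends.** Let $t\ge t_1$ and $x_t=0$. We claim that $f_t<f_\star+S/4$ on the outer ring.

First, $f_t(0)<1/2$. Otherwise Lemma 3 with $h=1/4$ would bound the data in the core by $\widetilde O(W+1)=o(m_2)$, contrary to Step 2.

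Suppose the claim fails at an outer site $x$. Apply Lemma 2 there with $\varsigma=1$ and $h=S/4$. Item 2 and $f_t(0)<1/2$ give $g(0)=0$. So the $F_A$ have nonnegative sum.

On the support, $f_\star(z)\le f_\star(x)+\min\{\|z-x\|,H_1\}$. Thus every shell admits $\sigma=h/2$, and shells with $r\ge4H_1$ admit $\sigma=r/4$. By item 4, the ball $B(x,S/64)$ contains at most

$$\widetilde O\big((H_1/S)^{d-1}S^{-d}\big)=\widetilde O(q^{2d^2-2d}S^{-d})$$

data points. By Step 1, it contains $\Omega(t_1S^d/H_1)=\Omega(Qq^{-2d}S^{-d})$ of them. This contradiction proves the claim.

**Step 5: the origin is rejected from time $t_1$ on.** Consider the first round $t\in[t_1,T]$ in which the origin is accepted, and write $f=f_t$. The origin has at most $m_2$ data points, so the core has $N\in[m_2,2Qm_2]$ of them. Since $f(0)\ge0$, on the core we have

$$f(z)\ge-\|z\|=f_\star(z)-\tau.$$

Any 1-Lipschitz function $\psi$ on the core with $-S/5\le\psi\le f$ can replace $f$ there. Indeed, for an outer site $z$ and a core point $z'$, Step 4 gives

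$$f(z)-\psi(z')\le\|z\|-\tfrac34S+\tfrac15S\le\|z-z'\|.$$

The opposite constraint follows from $\psi\le f$.

In particular, a small downward shift of the core is feasible. Hence $\sum(\mu(f)-y)\le W$ over the core. By (3) with $\varsigma=-1$, we get $\sum|f-f_\star|=O(\tau N)$ there. The second bound of (5) now applies to the core. Averaging the inequality $f(0)\le f(z)+\|z\|$ over the data in the core also gives $f(0)=O(\tau)$.

Take $\psi$ to be the flat fit at level $-S/10-\tau$ on the inner ring, and set $\psi(0)=-H_2-2\tau$. This function is 1-Lipschitz and lies between $-S/5$ and $f$. By (1) and (2), its excess loss at the origin is $O(H_2^2m_2+\Lambda)$. It increases the pseudo-label term by $O(WH_2)=O(H_2^2m_2)$.

By (5), replacing $f$ with $\psi$ changes the objective by at most

$$-\frac{b_2m_2}{20}+\widetilde O\Big(\frac{b_2m_2}Q+1\Big)<0.$$

This contradiction completes the proof. ∎

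### C.3 The Lower Bound in Theorem 2

Let $\tau=T^{-1/(d+1+\omega)}$, and fix $0<\varepsilon<1/4$. Then $\omega-\varepsilon>d-1$.

If $W\le\tau^{-\omega+\varepsilon}$, Theorem 1(b) and a Chernoff bound on the arrivals at the origin give expected regret $\Omega(\tau^{1+\varepsilon}T)$.

If $W>\tau^{-\omega+\varepsilon}$, take $f_\star\equiv-\tau$ and the uniform distribution on $\Theta(\tau^{-d})$ points that are $4\tau$-separated. Suppose $x=x_t$ is rejected after $n$ earlier acceptances of the same point. Use Lemma 2 with $\varsigma=-1$ and $h=\tau$.

The first shell contains only the site $x$. It contributes at most $\tau n/4+\sqrt{\Lambda n}\le\tau n+\Lambda/\tau$. On the other shells, $g(z)>0$ implies

$$f_\star(z)-f_t(z)\ge\|z-x\|-3\tau/2\ge r/4,$$

so each contributes $\widetilde O(\tau^{1-d})$. Thus $W/16\le\tau n+\widetilde O(\tau^{1-d})$, which gives $n=\Omega(\tau^{-\omega-1+\varepsilon})$.

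With high probability every site arrives $\Omega(\tau^{-\omega-1})$ times, so it is accepted $\Omega(\tau^{-\omega-1+\varepsilon})$ times. The regret is again $\Omega(\tau^{-d-\omega+\varepsilon})=\Omega(\tau^{1+\varepsilon}T)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### C.4 The Lower Bound in Theorem 3

For $d=2$ this is the last claim of Proposition 1. Let $d\ge3$.

**The instance.** Let $q=T^\eta$ with $\eta>0$ small, and put

$$b=(q/T)^{1/d},\qquad H=\sqrt b/q,\qquad h=q^{-2d}H,\qquad\varphi=q^{-4d-4}.$$

Choose $J\asymp H^{-d}$ centers in $B(0,1/2)$ that are $3H$-separated. Set

$$f_\star(z)=\min\{\operatorname{dist}(z,\text{centers}),\,H\}-h.$$

Around each center, take an $(h,q)$-ring of radius $H$ that contains the center. Delete its other sites within distance $2h$ of the center. There remain $\Theta(b^{-d})=\Theta(T/q)$ non-central sites, all with logit at least $h$. Spread half the mass uniformly on these sites and half uniformly on the centers.

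With probability $1-o(1)$, the event $\mathcal E$ holds, every site arrives $\Omega(q)$ times by time $T/2$, and every ring receives at most $2T/J$ arrivals. Work on this event.

If fewer than half the non-central sites have been accepted by time $T/2$, the regret is already $\Omega(hT)$. Otherwise, we claim that for every $t>T/2$ the MLE is nonnegative at more than $\varphi J$ centers.

**Proof of the claim.** Suppose not. On rings whose center has a negative prediction, $\hat f_t\le f_\star+h$. The other rings hold at most $2\varphi T$ data points. By (4), Cauchy–Schwarz and $T^{-1/d}\le b$,

$$\sum(\hat f_t-f_\star)_+\le hT+\widetilde O\big(T\sqrt{\varphi b}\big)=O(hT).$$

Now compare $\hat f_t$ with $\min\{\hat f_t+\theta,2\}$ for small $\theta>0$. This shows that $-\sum(\mu(\hat f_t)-y)$ is at most the number of data points with $\hat f_t=2$. By the last display, that number is $O(hT)$. The argument for (3), applied to all the data, gives $\sum|\hat f_t-f_\star|=O(hT)$.

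Let $N_j$ be the number of data points in ring $j$, and let $V_j$ be its share of this sum. By Lemma 5 and Hölder's inequality, the excess loss of $\hat f_t$ is at least

$$-\widetilde O\Big(J+\sum_j(V_jH^{d-1})^{1/d}N_j^{1-2/d}\Big)\ge-\widetilde O\big(J+(h/H)^{1/d}T^{1-1/d}\big)\ge-\widetilde O\big(J+b^{1-d}/q\big).$$

The flat fits at level zero combine into one 1-Lipschitz function. By Lemma 6, its excess loss is at most

$$-\Omega(b^{1-d})+O(H^2T+J\Lambda).$$

Here $H^2T=b^{1-d}/q$. Also $J\asymp q^db^{-d/2}$ is polynomially smaller than $b^{1-d}$, because $d\ge3$. So the flat function beats the MLE, a contradiction.

**Conclusion.** Either the expected regret is $\Omega(hT)$, or the conclusion of the claim holds with probability at least $1/2$ in each round $t>T/2$. That conclusion is determined before $x_t$ arrives. When it holds, the learner falsely accepts a center with conditional probability at least $\varphi/2$. In both cases,

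$$\mathbb E\,\mathcal R(T)=\Omega(\varphi hT)=T^{1-1/(2d)-O(\eta)}.$$

Since $\eta$ is arbitrary, the theorem follows. ∎
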